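# Compressed Jointrees and Structured Circuits Are NP-Hard to Minimize Within Any Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local structure can give a belief network of large treewidth a small arithmetic circuit. Many methods for exploiting such structure, including zero compression of jointrees and ordered decision diagrams, commit to one tree or order over the variables. We show that this choice cannot be made efficiently, even approximately, unless P = NP. For every constant $C$, it is NP-hard to distinguish networks on $n$ binary variables that have a jointree with at most $2n$ nonzero entries from networks whose jointrees all have more than $n^C$. In the second case, every circuit that follows a single tree also has size above $n^C$, even if it uses negative constants. Under the exponential time hypothesis, $n^C$ can be raised to $2^{n^{\delta/\log\log n}}$ for some $\delta>0$. We also show that, unless P = NP, no polynomial-time algorithm minimizes an ordered binary decision diagram of size $N$ within a factor $N^{1-\epsilon}$. The results concern circuits that follow a single tree, and do not cover unrestricted circuits.

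## 1 Introduction

A belief network can be compiled into an arithmetic circuit, after which probabilistic queries are answered by evaluation and differentiation [7]. Park and Darwiche showed that a jointree is such a circuit in implicit form [15]. They identified the search for a smallest circuit as the central computational problem of this approach. They also explained how zero compression and decision diagrams can use local structure to produce circuits far smaller than treewidth suggests.

Without local structure, the search for a good jointree is well understood. If a binary network has a jointree with $s$ table entries, one with polynomially many entries can be found in time polynomial in $s$ and the network size [12]. It is natural to ask for the same guarantee when zero entries are not counted, or when the target is a decision diagram or a tree tensor network.

We prove that no such guarantee is possible unless P = NP. Under a stronger standard assumption, a polynomial-time algorithm cannot even distinguish linear size from size $2^{n^{\delta/\log\log n}}$. The networks in the proof are binary, with at most two parents per variable. Their compressed size under any *given* jointree can be computed in time polynomial in that size, so all of the difficulty lies in choosing the tree.

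The construction also determines the approximability of variable ordering for ordered binary decision diagrams. That problem is NP-complete [3], and the strongest earlier inapproximability result we know excludes constant factors [18]. We exclude the factor $N^{1-\epsilon}$ for inputs of size $N$. Returning the input unchanged achieves the factor $N$.

Sections 2 and 3 review structured circuits and compressed jointrees. Section 4 states the hardness results and their applications. Section 5 presents the networks behind them. Section 6 discusses what the results say about factoring graphical models, and what they leave open. Appendix A contains the proofs.

## 2 Belief networks and structured circuits

Unless stated otherwise, variables are binary and logarithms have base two. An instantiation of some variables is *feasible* if it has positive probability. The *support* of a network is the set of its feasible complete instantiations.

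We call a network *simple* if each variable is either a fair coin without parents or a deterministic function of at most two parents. A simple network is uniformly distributed on its support.

With the parameters fixed to their values, the *network polynomial* is

$$f=\sum_{\mathbf x}Pr(\mathbf x)\prod_{x\in\mathbf x}\lambda_x ,$$

where $\lambda_x$ is the evidence indicator of value $x$. We study circuits for $f$ that always split the variables in the same way [16].

**Definition 1** *A vtree is a rooted full binary tree whose leaves are the network variables. A structured circuit assigns each of its nodes to a node of a vtree, as follows.*

- *An input node is an indicator, and is assigned to the leaf of its variable.*
- *A multiplication node at $\nu$ has two children, one at each child of $\nu$.*
- *An addition node at $\nu$ computes a linear combination of nodes at $\nu$, with arbitrary complex coefficients.*

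*The output is at the root. The size of the circuit is its number of nodes and edges.*

Such a circuit computes $\sum_{\mathbf x}\phi(\mathbf x)\prod_{x\in\mathbf x}\lambda_x$ for some table $\phi$. It *matches* a network if $\phi$ is positive on the support and zero elsewhere. A circuit for $f$ matches the network. So does a circuit that gets every $Pr(\mathbf x)$ right up to a positive factor.

Tree tensor networks are structured circuits. When the vtree splits off one variable at a time, we obtain tensor trains, also called read-once oblivious algebraic branching programs.

Several Boolean languages give structured circuits as well. These include ordered binary decision diagrams (OBDDs) [5], sentential decision diagrams (SDDs) [8], and structured decomposable negation normal form (structured DNNF) [16]. Given a representation of the support in one of them, we insert the skipped variables and replace disjunction and conjunction by addition and multiplication. The result is a matching structured circuit of polynomially related size.

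## 3 Compressed jointrees

A *jointree* is a tree of variable sets, called *clusters*. Each variable appears together with its parents in some cluster, and the clusters containing any one variable form a connected subtree. We call a jointree a *chain* if the tree is a path.

Zero compression stores only the feasible instantiations of each cluster [11].

**Definition 2** *The compressed size of a jointree is the sum, over its clusters, of the number of feasible instantiations of the cluster.*

Park and Darwiche point out that zero compression ordinarily requires propagation on the uncompressed tables first [15]. That step can be avoided by adding the variables in topological order and running Yannakakis's semijoin passes [19] after each addition.

**Theorem 1** *Given a belief network with tabular CPTs and a jointree of compressed size $s$, the feasible instantiations of all clusters can be listed in time polynomial in $s$ and the network size.*

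Theorem 1 explains why hardness for belief networks needs an argument. For a propositional formula it is immediate, since an unsatisfiable formula has a trivial compiled form. For a belief network, having a jointree of compressed size at most $2n$ is a property in NP. A reduction that gives this property exactly to the unsatisfiable formulas would imply NP = coNP. The jointree must instead encode a solution to a hard problem.

## 4 The hardness of choosing a tree

### 4.1 The gap

**Definition 3** *For a function $F$, the problem $\mathrm{Gap}(F)$ takes a simple network on $n$ variables and asks which of the following holds, given that one does.*

*Small: The network has a chain jointree of compressed size at most $2n$. Its support has an OBDD with at most $2n$ decision nodes. Its polynomial has a structured circuit of size $O(n)$ with nonnegative constants.*

*Large: Every jointree has compressed size greater than $F(n)$. Every matching structured circuit has size greater than $F(n)$.*

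**Theorem 2**

*(a) For every constant $C>1$, the problem $\mathrm{Gap}(n^C)$ is NP-hard.*

*(b) Let $0<\epsilon<1$ and $F(n)=2^{2^{(\log n)^{1-\epsilon}}}$. Then $\mathrm{Gap}(F)$ has no quasi-polynomial-time algorithm, unless every problem in NP has one.*

*(c) Suppose $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$, as the exponential time hypothesis implies. Then for some $\delta>0$, the problem $\mathrm{Gap}\big(2^{n^{\delta/\log\log n}}\big)$ has no polynomial-time algorithm.*

The local structure in Theorem 2 is determinism. Context-specific independence alone causes the same difficulty for exact circuits.

**Theorem 3** *Consider binary networks whose parameters lie in $\{1/4,1/2,3/4\}$ and whose CPTs are decision trees of total size $O(n)$. The three statements of Theorem 2 also hold for distinguishing the following cases: the network polynomial has a structured circuit of size $O(n)$ with nonnegative constants; or every structured circuit that computes it exactly has size greater than $F(n)$.*

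### 4.2 Applications of the gap

**Compilation**

A compiler must spend exponential time on some networks. One could still hope that it is fast whenever a small result exists. The corresponding hope for resolution proofs was refuted, assuming P ≠ NP, by Atserias and Müller [1]. Related hardness results for monotone Boolean circuits appear in [6].

**Theorem 4** *Let $s$ be the least compressed size of a jointree for a simple network on $n$ variables. Unless P = NP, no algorithm always produces a matching structured circuit, or a jointree together with its compressed tables, in time polynomial in $n+s$. No algorithm does so in time quasi-polynomial in $n+s$, unless every problem in NP has a quasi-polynomial-time algorithm.*

The compiler here may choose its own vtree and use subtraction, and it needs to get only the support right.

**Variable ordering & vtree search**

In practice, one often has a compiled representation and wants to shrink it by changing its order or vtree. For OBDDs this is the problem studied in [3,18]. For read-once oblivious algebraic branching programs, Bhargava, Dutta, Ghosh and Tengse proved NP-hardness and transferred the known inapproximability of cutwidth [2].

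**Theorem 5** *Fix one of the following languages: OBDDs, SDDs, structured DNNFs, tensor trains, or structured circuits, the last two with rational constants. For a representation of size $N$, let $\mathrm{opt}$ be the least size of an equivalent one over all orders or vtrees. Unless P = NP, no polynomial-time algorithm always returns an equivalent representation of size at most*

*(a) $\mathrm{opt}^C$, for any fixed $C$; or*

*(b) $N^{1-\epsilon}\cdot\mathrm{opt}$, for any fixed $\epsilon>0$.*

For OBDDs, the theorem also applies to algorithms that return only an order. This is because an OBDD can be rebuilt in a given order in time polynomial in the input and output sizes [17].

## 5 From colorings to networks

Our reduction starts from a theorem of Zuckerman [20], which derandomizes work of Feige and Kilian [9]. For every $\epsilon>0$, it is NP-hard to distinguish graphs on $m$ vertices with chromatic number at most $m^\epsilon$ from those with chromatic number at least $m^{1-\epsilon}$. We take $\epsilon=1/4$, and assume that $m$ exceeds a suitable absolute constant.

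The network has many parallel tracks of binary cells. Control variables choose disjoint pairs of cells, and the two cells of each pair receive the same random bit. A cut that separates many such pairs forces a large representation.

There are two ways of choosing pairs. The first makes a cut expensive unless it crosses all tracks within a limited set of positions. The second makes it expensive if it crosses many mutually adjacent tracks at the same position. A coloring tells us how to stagger the tracks so as to avoid both costs.

Adjacency of tracks comes from a lexicographic power of the graph, a product long used to amplify coloring gaps [10]. We also borrow the cyclic shifts used for shifted equality in communication complexity [13].

**The network**

Let $G=(V,E)$ have $m$ vertices, and let $h\ge1$ be an integer. Set

$$k=2h,\quad q=\lfloor m^{1/4}\rfloor,\quad b=\lceil\log m\rceil,\quad Q=2bq^k,\quad g=2^{h-1}b,\quad M=12gQ .$$

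A *track* is a string $u\in V^k$. A *cell* is a pair $(u,i)$ with $0\le i<M$. For $0\le c\le M-2b$, the *window* at $c$ on track $u$ consists of the cells $(u,i)$ with $c\le i<c+2b$. For $0\le j\le12g-2$, the $j$th *band* is

$$R_j=\{(u,i): u\in V^k,\ jQ\le i<(j+2)Q\}.$$

Each band holds a fraction $1/(6g)$ of the cells. Bands of the same parity are disjoint. Every window lies inside a band, and every band contains a window on each track.

We first describe the network using multi-valued variables. Each permitted choice below has positive probability.

- The *mode* $Z$ has no parents. It is *even*, *odd*, or a pair $(c,\sigma)$ with $0\le c\le M-2b$ and $0\le\sigma<b$.

- Each band has a variable $B_j$ with parent $Z$. If $Z$ is the parity of $j$, then $B_j$ chooses two distinct cells of $R_j$ and a bit. Otherwise it is *off*.

- There is a variable $A_{c,p}$ for each window position $c$ and each string $p$ over $V$ of length at most $k$.
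  - For empty $p$, its parent is $Z$, and it is *selected* if $Z=(c,\sigma)$ for some $\sigma$.
  - For $p=p'v$, its parent is $A_{c,p'}$, and it is *selected* if that parent is a set containing $v$.
  - A selected variable with $|p|<k$ chooses a single vertex or an edge of $G$. A selected variable with $|p|=k$ chooses a string of $b$ bits. An unselected variable is *off*.

- Each cell has a binary variable $Y_{u,i}$. Its parents are $Z$, the $B_j$ whose bands contain it, and the $A_{c,u}$ whose windows contain it.
  - If $B_j$ is on, its two cells take its bit.
  - If $Z=(c,\sigma)$ and $A_{c,u}=a_0\ldots a_{b-1}$, then for each $i<b$ the cells $(u,\,c+i)$ and $\big(u,\,c+b+((i+\sigma)\bmod b)\big)$ take the value $a_i$.
  - All other cells take the value $0$.

Two cells that receive the same bit by these rules are *linked*. We identify cells with their variables.

To obtain a simple network, encode each variable by $O(h\log m)$ bits, storing the chosen bit of $B_j$ separately from its other data. Compute each variable by a Boolean circuit of fan-in two from its parents and $O(h\log m)$ private coins. A choice is made by reading the coins as an integer modulo the number of options. Every coin and gate becomes a network variable, and the output gates are the bits of the encoded variable.

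These circuits have size $m^{O(h)}$. Indeed, a variable other than a cell has at most one parent, and a cell is a disjunction of functions that each read $Z$ and one other parent.

Finally, add isolated variables with constant value $0$ until there are exactly

$$n=m^{\kappa h}$$

variables, where $\kappa$ is a sufficiently large absolute integer. The resulting network $\mathcal N(G,h)$ can be built in time polynomial in $n$.

**Graphs with few colors**

**Theorem 6** *If $G$ has chromatic number at most $m^{1/4}$, then $\mathcal N(G,h)$ is Small. Moreover, for fixed $h$ and arbitrary $G$, some OBDD for its support can be built in time polynomial in $m$.*

**Graphs that need many colors**

**Theorem 7** *If $G$ has chromatic number at least $m^{3/4}$, then every jointree for $\mathcal N(G,h)$ has compressed size at least $m^{2^{h-1}}$. The same bound holds for the size of every matching structured circuit.*

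The exponent of $m$ thus grows linearly with $h$ in one case and exponentially in the other.

## 6 A perspective on factoring with one tree

We have shown that local structure changes the problem of choosing a jointree. When all table entries count, a jointree within a polynomial of the best can be found in time polynomial in its size. When only nonzero entries count, this is impossible unless P = NP. Decision diagrams and tensor factorizations inherit the difficulty.

Park and Darwiche proposed general arithmetic circuits as the target of factoring, since some circuits embed in no jointree [15]. Our networks give a further reason for that proposal.

**Theorem 8** *For all $G$ and $h$, an unrestricted arithmetic circuit with nonnegative constants for the polynomial of $\mathcal N(G,h)$ can be built in time polynomial in $n$.*

Hence a small circuit can be easy to find even when a small compressed jointree exists and is hard to find. The circuit in Theorem 8 uses a different tree for each mode, which spares it from having to color the graph.

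Theorem 8 also marks the limit of our results. They do not show that inference in these networks is hard. They leave open whether a compiler into unrestricted circuits can run in time polynomial in the size of the smallest one. They also do not address approximation in total variation, since the proof of Theorem 7 uses events of very small probability.

## A Proofs of Theorems

Theorems 2–5 rest on Theorems 6 and 7, whose proofs use no earlier theorem except Theorem 1.

### Proof of Theorem 1

Let $X_1,\ldots,X_n$ be a topological order, and let $\mathbf X_i=\{X_1,\ldots,X_i\}$. For a cluster $\mathbf C$, let $L_i(\mathbf C)$ list the feasible instantiations of $\mathbf C\cap\mathbf X_i$. This is a projection of $L_n(\mathbf C)$, so the lists at each stage have total length at most $s$.

An instantiation of $\mathbf X_i$ is feasible exactly when its first $i$ CPT entries are positive. Each of the corresponding families lies in some $\mathbf C\cap\mathbf X_i$. Hence the instantiation is feasible exactly when all its projections belong to the lists $L_i$.

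Given the lists $L_{i-1}$, extend their entries by both values of $X_i$ in the clusters containing $X_i$. In one cluster containing the family of $X_i$, delete the entries whose parameter is zero. The instantiations consistent with all resulting lists are precisely the feasible instantiations of $\mathbf X_i$.

Now make an inward and an outward pass, in which each receiving cluster deletes the entries that agree with no entry of the sender. On a jointree, this leaves exactly the entries that extend to an instantiation consistent with all lists [19]. These form the lists $L_i$. Each of the $n$ stages handles at most $2s$ entries. $\square$

### Proof of Theorem 2

By Theorems 6 and 7, the map $G\mapsto\mathcal N(G,h)$ reduces the coloring problem to $\mathrm{Gap}(F)$ whenever $m^{2^{h-1}}>F(n)$. It takes time $m^{O(h)}$.

(a) Choose a constant $h$ with $2^{h-1}>C\kappa h$.

(b) Choose an integer $t$ with $t/(t+1)>1-\epsilon$, and let $h=\lceil(\log m)^t\rceil$. Then $\log n=O((\log m)^{t+1})$, so $(\log n)^{1-\epsilon}\le h-1$ for large $m$. Time quasi-polynomial in $n$ is quasi-polynomial in $m$.

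(c) Since the coloring problem is NP-hard, there is a $\gamma>0$ for which it has no algorithm with time $O(2^{m^\gamma})$. Let $h=\lceil m^{\gamma/2}\rceil$. Every polynomial in $n$ is then $O(2^{m^\gamma})$. Also $\log\log n\ge(\gamma/2)\log m$, so

$$h=\frac{\log n}{\kappa\log m}\ge\frac{\gamma\log n}{2\kappa\log\log n}.$$

As $h-1\ge h/2$, we have $2^{h-1}\ge n^{\delta/\log\log n}$ for $\delta=\gamma/(4\kappa)$. $\square$

### Proof of Theorem 3

We modify the construction of Section 5. The mode, the pair of cells chosen by each $B_j$, and the set chosen by each $A_{c,p}$ with $|p|<k$ are now encoded directly by independent fair coins. Each uses the least number of coins that suffices. There are no gates and no *off* values.

We call $A_{c,p}$ selected if $Z=(c,\sigma)$ for some $\sigma$, and each letter of $p$ belongs to the set chosen by the preceding prefix. This also defines the selected tracks. Linked pairs are as before: they come from the bands whose parity is $Z$, or from the selected tracks.

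Fix an order of the cells. The later cell of a linked pair copies the earlier one with probability $3/4$. Every other cell is a fair coin. The CPT of a cell reads $Z$, then one $B_j$ or the $k$ sets above its track, and then at most one cell. It is therefore a decision tree of depth $O(h\log m)$. Pad with independent coins to $n=m^{\kappa h}$ variables, increasing $\kappa$ if necessary. The probability of an instantiation is $2^{-n}$ times a factor for each linked pair, equal to $3/2$ if its cells agree and $1/2$ otherwise.

Suppose $G$ is $q$-colorable. Use the lifetimes from Part 1 of the proof of Theorem 6, where the window at $c$ on track $u$ is alive during $c+J(u)$. Read the variables in order of the start of their lifetimes. Break ties by reading $Z$, then the $B_j$, then the $A_{c,p}$ by increasing $|p|$, and then the cells. Remember only the following:

- the mode, and the coins read so far of the current variable;
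- the alive $B_j$, of which there are at most three;
- the alive selected $A_{c,p}$, of which there are at most $k$;
- the cells already read that belong to the pair of an alive $B_j$ or to an alive selected window, of which there are at most $2b+6$.

Whether an alive variable or window is selected depends only on its alive selected ancestors. Both cells of a linked pair are read while their band or window is alive. So the factor of each pair is known when the second of its cells is read. There are $m^{O(h)}$ memory states per step. Using one addition node per state and step gives a structured circuit with nonnegative constants, of size $O(n)$ after padding.

Suppose instead that $G$ needs $m^{3/4}$ colors, and consider a structured circuit for the network polynomial. Parts 1–3 of the proof of Theorem 7 give a cut whose rank is at most the circuit size, and control values under which it separates $g$ linked pairs. Fix those values, and fix all other variables outside these pairs. The remaining submatrix is a positive multiple of the $g$th Kronecker power of $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Its rank is $2^g\ge m^{2^{h-1}}$.

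The choices of $h$ in the proof of Theorem 2 now apply unchanged. $\square$

### Proof of Theorem 4

Run the algorithm on an instance of $\mathrm{Gap}(F)$ for the time it is allowed when $s=2n$. Choose $F$ from Theorem 2(a) or 2(b), respectively, so that it exceeds this time for large $n$. The algorithm finishes on Small instances. On Large instances, every valid output is too long to be written in that time. $\square$

### Proof of Theorem 5

An OBDD translates in polynomial time into each listed language. Conversely, a representation of the support's indicator function in any of them gives a matching structured circuit, of size polynomial in $n$ and the size of the representation.

For constant $h$, Theorem 6 therefore lets us build a representation of the support of $\mathcal N(G,h)$ in polynomial time. Its size $N_0$ is at most $n^K$, where $K$ depends on $h$. If $G$ is $q$-colorable, then $\mathrm{opt}\le n^d$ for an absolute constant $d$. If $G$ needs $m^{3/4}$ colors, Theorem 7 gives $\mathrm{opt}>n^D$ for any prescribed constant $D$, once $h$ is large enough.

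(a) Take $D=dC$. The output has size at most $n^D$ exactly in the colorable case.

(b) Assume $\epsilon<1$ and take $D=1+d/\epsilon$. Apply the algorithm repeatedly, and let $N_i$ be the size after $i$ applications. From $N_{i+1}\le N_i^{1-\epsilon}\,\mathrm{opt}$ we get

$$\log N_i\le(1-\epsilon)^i\log N_0+\frac1\epsilon\log\mathrm{opt}.$$

Choose a constant $i$ with $(1-\epsilon)^iK\le1$. The $i$ applications take polynomial time, and $N_i\le n^D$ exactly in the colorable case. $\square$

### Proof of Theorem 6

*Part 1*

We first give a chain jointree for the multi-valued network. Fix a proper coloring with colors $1,\ldots,q$, and assign an interval of integers $J(p)$ to each string $p$. The empty string gets $[0,Q)$. To define $J(pv)$, split $J(p)$ into $q$ equal consecutive parts and take the part numbered by the color of $v$. For a track $u$, this gives $J(u)=[o(u),\,o(u)+2b)$ for some $0\le o(u)<Q$.

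Give each variable a *lifetime*:

| Variable | Lifetime |
|---|---|
| $Z$ | $[0,\,M+Q)$ |
| $B_j$ | $[jQ,\,(j+3)Q)$ |
| $A_{c,p}$ | $c+J(p)$ |
| $Y_{u,i}$ | $\{o(u)+i\}$ |

The lifetime of each variable is contained in that of each of its parents. Let $\mathbf C_\tau$ consist of the variables alive at time $\tau$. Since lifetimes are intervals, these clusters form a chain jointree.

We count the feasible instantiations of $\mathbf C_\tau$. The mode and the at most three alive $B_j$ have $m^{O(h)}$ joint values. Given the mode, the variables $A_{c,p}$ are off except for at most one value of $c$.

Consider two distinct selected strings of equal length. At their first difference they use the two ends of an edge. These ends have different colors, so the two intervals are disjoint. Hence at most one selected variable of each length is alive at time $\tau$.

The value of the alive selected variable at one length determines which variable, if any, is alive and selected at the next. So the alive $A_{c,p}$ have at most $m^{2k}2^b$ joint values given the mode. The alive cells are determined by their parents, which are in $\mathbf C_\tau$. Thus $\mathbf C_\tau$ has $m^{O(h)}$ feasible instantiations.

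*Part 2*

Replace each variable in $\mathbf C_\tau$ by its bits. For each variable $X$ whose lifetime starts at $\tau$, insert after this cluster a copy that also contains the coins and gates of $X$. This is a chain jointree for the simple network before padding.

The gates of $X$ are determined by its coins and its parents. So each copy has at most $2^{O(h\log m)}$ times as many feasible instantiations as $\mathbf C_\tau$. There are $m^{O(h)}$ clusters, so the compressed size is $m^{O(h)}$.

*Part 3*

Any chain jointree gives an OBDD as follows. Order the variables by the first cluster containing them. For a variable $X$, let $\mathbf D_X$ be the earlier variables in its first cluster. Create a node testing $X$ for each feasible instantiation of $\mathbf D_X$.

An outgoing edge rejects if the resulting instantiation of $\mathbf D_X\cup\{X\}$ is infeasible. Otherwise it leads to the compatible node of the next variable $X'$, or accepts if there is none. This is well defined, because the jointree property gives $\mathbf D_{X'}\subseteq\mathbf D_X\cup\{X\}$.

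The same property shows that a family whose last variable is $X$ lies in $\mathbf D_X\cup\{X\}$. So every CPT is checked, and the OBDD accepts exactly the support. Its size is at most the number of variables times the compressed size, which here is $m^{O(h)}$.

Choose $\kappa$ so that the compressed size and the OBDD size before padding are at most $m^{\kappa h}$. Each padding variable adds one cluster entry and one decision node, so both sizes are at most $2n$.

No accepting path skips a variable. Replace each decision node by $\lambda_{\bar x}\cdot\mathit{low}+\lambda_x\cdot\mathit{high}$, and scale the output by the common probability of the feasible instantiations. This gives the required structured circuit.

*Part 4*

For arbitrary $G$, use $J(p)=[0,2b)$ for all $p$. The containments between lifetimes still hold. At most $2^{k+1}$ variables $A_{c,p}$ are selected at once, each with at most $m^2$ options. The compressed size is therefore $m^{O(4^h)}$. For fixed $h$, Theorem 1 and Part 3 build an OBDD in polynomial time. $\square$

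### Proof of Theorem 7

For a set of variables $\mathbf S$, view a table over all variables as a matrix. Its rows are the instantiations of $\mathbf S$, and its columns are those of the other variables. Call $\mathbf S$ *balanced* if it contains between one third and two thirds of the cells. We bound size from below by the rank of such a matrix, a standard method [14]; see also [4].

*Part 1*

We show that a representation of size $s$ gives a balanced $\mathbf S$ across which its table has rank at most $s$.

For a structured circuit, descend the vtree into the child with more cells. Stop at the first node $\nu$ holding at most two thirds of the cells. Its variables form a balanced set $\mathbf S$.

Let $f_1,\ldots,f_r$ be the polynomials computed at $\nu$. Every circuit node at $\nu$ or an ancestor of $\nu$ computes a polynomial $\sum_i f_i f'_i$ in which no $f'_i$ mentions $\mathbf S$. This follows by induction, since a multiplication above $\nu$ has exactly one child that mentions $\mathbf S$. So the output table has rank at most $r\le s$.

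For a jointree, assign each cell to one cluster containing it. Choose a cluster $\mathbf C$ whose removal leaves subtrees with at most half of the cells each. Form a group from each single variable of $\mathbf C$, and a group from the variables of each subtree that are outside $\mathbf C$.

Some union $\mathbf S$ of groups is balanced. If a group holds at least one third of the cells, take it. Otherwise add groups until one third is reached. For each instantiation of $\mathbf C$, the product of the CPTs factors over the groups. Thus $Pr$ is a sum of rank-one matrices, one for each feasible instantiation of $\mathbf C$.

*Part 2*

We show that every sufficiently dense set of tracks contains many that can be selected together. Let $\alpha=(1+\ln m)/m^{3/4}$. For large $m$,

$$8q^2\alpha\le1\qquad\text{and}\qquad4b^2\alpha\le1. \tag{1}$$

There is a nonempty $W\subseteq V$ whose independent subsets all have size at most $\alpha|W|$. Otherwise, repeatedly removing a largest independent set would color $G$ with at most $\lceil(\ln m)/\alpha\rceil<m^{3/4}$ colors.

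For $U\subseteq W^\ell$ and $v\in W$, write $U_v=\{p:vp\in U\}$. Define $r(\emptyset)=-\infty$, and $r(U)=0$ for nonempty $U\subseteq W^0$. For $\ell>0$, let $r(U)$ be the largest of the numbers

- $r(U_v)$, for $v\in W$;
- $1+\min\{r(U_v),r(U_{v'})\}$, for edges $vv'$ inside $W$.

For nonempty $U\subseteq W^k$, following the maximizing vertices and edges gives values of the variables $A_{c,p}$ that select at least $2^{r(U)}$ tracks, all in $U$.

We claim that every nonempty $U\subseteq W^\ell$ satisfies

$$\frac{|U|}{|W|^\ell}\le2^\ell\alpha^{\ell-r(U)}. \tag{2}$$

This is clear for $\ell=0$. For $\ell>0$, put $r=r(U)$. The vertices with $r(U_v)=r$ form an independent set, so they make up at most a fraction $\alpha$ of $W$. All others have $r(U_v)\le r-1$. By induction, the density of $U$ is at most

$$\alpha\cdot2^{\ell-1}\alpha^{\ell-1-r}+2^{\ell-1}\alpha^{\ell-r}=2^\ell\alpha^{\ell-r}.$$

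*Part 3*

We show that every balanced $\mathbf S$ separates at least $g$ linked pairs under some choice of the controls.

Call a band *mixed* if it has cells both inside and outside $\mathbf S$. If $g$ bands of one parity are mixed, choose that parity as the mode and choose a separated pair in each of them.

Otherwise fewer than $2g$ bands are mixed, and together they hold less than one third of the cells. So some band lies entirely inside $\mathbf S$, and some band lies entirely outside it.

On each track $u$, slide a window from the first of these bands to the second. The number of its cells in $\mathbf S$ goes from $2b$ to $0$, changing by at most one per step. At some position $c(u)$ it equals $b$. This window lies in a mixed band, so $c(u)$ takes fewer than $4gQ$ values.

Hence, for some $c$, the set $U=\{u\in W^k:c(u)=c\}$ has density greater than $1/(4gQ)$ in $W^k$. If $r(U)\le h-1$, then (2) and (1) give

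$$1<4gQ\cdot4^h\alpha^{h+1}=4b^2\alpha\,(8q^2\alpha)^h\le1,$$

which is impossible. So we can select at least $2^h$ tracks, all in $U$.

On such a track, suppose the first half of the window at $c$ has $a$ cells in $\mathbf S$. The second half then has $b-a$. As $\sigma$ ranges over its $b$ values, each cell of the first half is linked once to each cell of the second. The number of separated pairs among these is

$$a^2+(b-a)^2\ge b^2/2.$$

Sum over the selected tracks and average over $\sigma$. Some mode $(c,\sigma)$ then gives at least $2^hb/2=g$ separated linked pairs.

*Part 4*

Let $\phi$ be the table of the representation, and let $\mathbf S$ be given by Part 1. Let $\mathbf e$ instantiate the bits that encode the controls from Part 3. These are the mode, together with either the pairs in all bands of its parity or the sets chosen by the selected $A_{c,p}$ with $|p|<k$. The bits given to the linked cells remain free.

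For an instantiation $\mathbf y$ of the cells, let $\psi(\mathbf y)$ be the sum of $\phi(\mathbf x)$ over all $\mathbf x$ that agree with $\mathbf y$ and $\mathbf e$. Fixing or summing out a variable acts only on rows or only on columns. So the rank of $\psi$ across $\mathbf S$ is at most that of $\phi$.

The table $\phi$ is positive on the support and zero elsewhere. Therefore $\psi(\mathbf y)$ is positive if linked cells agree and unlinked cells are zero, and it vanishes otherwise.

Take $g$ separated linked pairs, and set all other cells to zero. The remaining submatrix of $\psi$ has order $2^g$ and is diagonal, with positive diagonal entries. Hence

$$s\ge2^g\ge m^{2^{h-1}}. \qquad\square$$
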